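\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\DeclareMathOperator{\rk}{rk}
\newenvironment{proof-sketch}
  {\par\medskip\noindent\textit{Proof sketch (full proof in appendix). }}
  {\par\medskip}

\title{Maximin Shares Under Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider \emph{maximin share} (MMS) fairness for $n$ agents with additive
valuations, when every bundle must be independent in a common matroid and every
item must be allocated. For partition matroids, Hummel and Hetland obtained
approximation factors of $1/2$ for goods and $2$ for chores. We show that for
\emph{any} matroid that admits a feasible allocation, a $1/7$-approximate MMS
allocation of goods exists and can be computed in polynomial time with an
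independence oracle. We know of no earlier constant guarantee in this setting.
We also show that no constant better than $1/2$ for goods, or $2$ for chores, is
possible, even for graphic matroids and three item values. For chores, this is
matched by a $(2-1/n)$-approximation algorithm. For goods, it is matched by an
existence result for instances in which each good has a positive value below
half the MMS for at most one agent. For general instances of goods, the optimal
constant remains between $1/7$ and $1/2$.
\end{abstract}

\section{Introduction}

The \emph{maximin share} (MMS) of an agent is the value she can secure by
dividing the items into one bundle per agent and receiving the worst of
them~\cite{budish}. For additive valuations without constraints, it is by now a
well understood benchmark. Exact MMS allocations need not exist, but the
strongest known examples only rule out factors better than $20/21$ for goods and
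$31/30$ for chores~\cite{ezra}. Moreover, the achievable factors tend to $1$ as
the number of agents grows~\cite{feige,lin}.

In applications, not every bundle is allowed. A hospital that divides shifts
among nurses may limit the number of shifts each nurse takes per day. Such
limits on disjoint categories are called \emph{cardinality
constraints}~\cite{biswas}. The hospital may also have weekly limits, so that
the categories are nested. Elsewhere, the tasks in a bundle may have to fit into
distinct time slots, or the network links in a bundle may not contain a cycle.
All of these are \emph{matroid constraints}: the allowed bundles are the
independent sets of a matroid. Typically, all of the items must be handed out,
as every shift needs a nurse.

Hummel and Hetland~\cite{hh} showed that under cardinality constraints one can
efficiently find $1/2$-approximate MMS allocations of goods and $2$-approximate
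MMS allocations of chores. For goods, they first sort each category so that the
agents agree on its order. They then remove each high-valued good together with
one agent and just enough of the worst goods to keep the rest of the instance
feasible. They point out that without such care, the bundles given away early
can leave a remainder that has only unbalanced divisions.

In a general matroid there are no categories to sort, and this difficulty
becomes the main one. A choice of allowed bundles may not even extend to a
complete allocation. Suppose that two nurses can take two shifts each, and that
two of the four shifts are simultaneous. If one nurse takes the other two
shifts, the schedule cannot be completed. Thus, agents can compete even when
they have no interest in each other's items. We ask how much of the maximin
share can be guaranteed in spite of this.

\subsection{Contributions}

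All of our results concern additive valuations, a single matroid shared by the
$n$ agents, and allocations of all the items. We assume that at least one such
allocation exists.

Our main result is that a $1/7$-approximate MMS allocation of goods exists for
every matroid, and can be found in polynomial time with an independence oracle
(Theorem~\ref{thm:goods}). The algorithm is a local search. Helping one agent
may require a long cycle of exchanges involving many other bundles. The key step
is to show that the damage such a cycle does to the others can be kept below the
value the agent already has.

We then show that the constants of Hummel and Hetland cannot be improved for
general matroids. For every $n\ge3$, there is an instance of goods on a graphic
matroid where no factor above $s/(2s-1)$ is possible, with $s=\lceil n/2\rceil$
(Theorem~\ref{thm:goods-no}). For every $n\ge4$, there is such an instance of
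chores where no factor below $2t/(t+1)$ is possible, with
$t=\lfloor\sqrt n\rfloor$ (Theorem~\ref{thm:chores-no}). In contrast to the
unconstrained setting, having many agents does not help.

For chores, a recent equitability theorem~\cite{blrt} combined with the
lone-divider technique gives a factor of $2-1/n$ for every matroid
(Theorem~\ref{thm:chores}). The optimal constant for chores is therefore exactly
$2$. For goods, we do not close the gap in general. We do show that the optimal
constant is exactly $1/2$ if each good has a positive value below half the MMS
for at most one agent (Theorem~\ref{thm:private}).

\subsection{Related Work}

Biswas and Barman~\cite{biswas} introduced fair allocation under cardinality and
matroid constraints. Kinoshita and Igarashi~\cite{kinoshita} extended the
guarantees of Hummel and Hetland to categories with lower quotas. For matroids,
much of the work concerns envy-freeness up to one good
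(e.g.,~\cite{cookson,dror}).

If goods may be discarded, matroid constraints are a special case of hereditary
set systems. For these, Li and Vetta~\cite{li} obtained a factor of $11/30$, and
Hummel~\cite{hummel} proved existence for $n/(2n-1)$. These results do not give
complete allocations with independent bundles. The $1/2$-approximation of
Gourv\`es and Monnot~\cite{gourves} is for a different model, where the matroid
constrains the union of the bundles.

The closest result in our model is due to Akrami, Liu, Raj and
V\'egh~\cite{akrami}. They proved the matroid equitability conjecture and
deduced that exact MMS allocations of goods exist for two-valued valuations. Our
counterexamples use three values. B\'erczi, Liu, Reis and Tarnawski~\cite{blrt}
extended equitability to arbitrary weights, and obtained a
$(2-1/n)$-approximation algorithm for chores with identical costs. We use their
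theorem as a subroutine.

\section{Preliminaries}\label{sec:prelim}

An instance consists of agents $N=\{1,\dots,n\}$, a set $M$ of items, a matroid
on $M$ with rank function $\rk$ and rank $r\ge1$, and an additive valuation
$v_i$ for each agent. Except in Section~\ref{sec:chores}, the items are
\emph{goods}, so $v_i(g)\ge0$ for all $g\in M$. An \emph{allocation}
$A=\langle A_1,\dots,A_n\rangle$ is a partition of $M$ into independent sets. We
assume that one exists. In algorithmic statements, values are rational and the
matroid is given by an independence oracle. We write $B-g+g'$ for
$(B\setminus\{g\})\cup\{g'\}$.

\begin{definition}
The \emph{maximin share} of agent $i$ is $\mu_i=\max_P\min_j v_i(P_j)$, where
$P$ ranges over all allocations. A maximizer is an \emph{MMS partition} of $i$.
An allocation $A$ is an \emph{$\alpha$-approximate MMS allocation} if
$v_i(A_i)\ge\alpha\mu_i$ for all $i\in N$.
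\end{definition}

\noindent
We may assume that $|M|=nr$, so that every bundle in every allocation is a base
(cf.~\cite{blrt,dror}). To achieve this, add $nr-|M|$ worthless items, and call
a set independent if it has at most $r$ items and its original items are
independent. Every allocation can be padded with the new items, and deleting
them turns an allocation of the new instance into one of the old.

We use the following standard facts~\cite[Chs.~39--42]{schrijver}. Here, $B$ is
a base.
\begin{description}
\item[(M1)] If $B'$ is a base and $g\in B\setminus B'$, there is a
  $g'\in B'\setminus B$ such that $B-g+g'$ and $B'-g'+g$ are both bases.
\item[(M2)] If $B'$ is a base, there is a bijection
  $\sigma:B\setminus B'\to B'\setminus B$ such that $B-g+\sigma(g)$ is a base
  for every $g\in B\setminus B'$.
\item[(M3)] If a set $B'$ admits exactly one such bijection, then $B'$ is a base.
\item[(M4)] Scanning a set in order of nondecreasing price, and keeping each
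  item that is not spanned by its predecessors, gives a cheapest base of that
  set.
\end{description}
An allocation can be found in polynomial time by matroid partitioning. We also
need the following result.

\begin{theorem}[Weighted equitability {\cite[Theorems 1 and 5]{blrt}}]
\label{thm:equitable}
Let $E$ be a union of $k$ disjoint bases of a matroid, and let $w$ be a
nonnegative additive function on $E$. Then $E$ can be partitioned, in polynomial
time, into $k$ bases $B$ that all satisfy
\[
  \left|w(B)-\frac{w(E)}{k}\right|\le\Bigl(1-\frac1k\Bigr)\max_{g\in E}w(g)\,.
\]
\end{theorem}

\section{Anchored Allocations}\label{sec:anchored}

An agent who is satisfied by a single good is usually removed from the instance.
Here we would have to remove a whole base with her, and the other agents need
not agree on which base they can spare. We therefore fix only the single good,
and leave the rest of her bundle open.

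\begin{definition}
Given a threshold $t_i$ for each agent, an \emph{anchoring} is an
inclusion-maximal matching of agents $j$ to goods $h_j$ with $v_j(h_j)\ge t_j$.
We write $H$ for the set of matched goods and $R$ for the set of unmatched
agents. An allocation $A$ is \emph{anchored} if $h_j\in A_j$ for all $j\notin R$.
\end{definition}

\noindent
By maximality, $v_i(g)<t_i$ for all $i\in R$ and $g\notin H$. In an anchored
allocation, the agents in $R$ hold no goods from $H$.

\begin{lemma}\label{lem:spread}
Let $P$ be an allocation and $S$ a set of at most $n$ goods. In polynomial time,
one can find an allocation in which the goods of $S$ lie in distinct bundles,
and each of the other $n-|S|$ bundles is a bundle of $P$.
\end{lemma}

\begin{proof}
If some bundle contains two goods of $S$, then another contains none. By (M1),
one of the two goods can be exchanged for a good in the latter bundle. This
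increases the number of bundles that meet $S$, and no bundle stops meeting $S$.
Repeat while possible. The bundles that avoid $S$ at the end have never been
changed.
\qed
\end{proof}

\noindent
Taking $S=H$ and renumbering the bundles gives the following.

\begin{corollary}\label{cor:anchored}
An anchored allocation can be found in polynomial time. For each agent $i$,
there is an anchored allocation $P$ with $v_i(P_j)\ge\mu_i$ for all $j\in R$.
\end{corollary}

\section{Exchange Cycles}\label{sec:cycles}

Throughout this section, fix an anchored allocation $A$ and an agent $i\in R$
whose bundle we wish to improve. We describe what each agent has at stake by a
\emph{weighting}, which consists of nonnegative additive functions
$w_1,\dots,w_n$ of the following form. For $j\ne i$, the function $w_j$ vanishes
outside $A_j\setminus H$, and the goods on which it is positive are called
\emph{protected}. The goods that are neither protected nor in $H$ are
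\emph{free}, and form the set $F$. The function $w_i$ vanishes outside $F$. Note
that $A_i\subseteq F$.

The \emph{exchange graph} $D$ has vertex set $M\setminus H$. It has an arc
$g\to g'$ whenever, for the owner $j$ of $g$, we have $g'\notin A_j$ and
$A_j-g+g'$ is a base. We say that this arc \emph{belongs to} $j$, and give it
length $w_j(g)-w_j(g')$. If $j\ne i$, the length is simply $w_j(g)$. We write
$D[W]$ for the subgraph induced by $W$.

The first lemma is the usual optimality criterion for weighted matroid
intersection~\cite[Ch.~41]{schrijver}. A proof of this version is given in the
appendix.

\begin{lemma}\label{lem:exchange}
Let $W\subseteq M\setminus H$.
\begin{enumerate}
\item[(a)] If $D[W]$ has no negative cycle, there are additive prices
  $p:M\to\mathbb R$ such that
  \begin{equation}\label{eq:prices}
    w_j(B)-p(B)\le w_j(A_j)-p(A_j)
  \end{equation}
  for every agent $j$ and every base $B$ that differs from $A_j$ only within
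  $W$.
\item[(b)] If $D[W]$ has a negative cycle, one can find in polynomial time an
  anchored allocation $A'$ with $\sum_j w_j(A'_j)>\sum_j w_j(A_j)$, in which
  only goods of $W$ have changed owner.
\end{enumerate}
\end{lemma}

\noindent
Part (b) alone is of little use for fairness, as it may give $i$ far more than
she needs, at a correspondingly large cost to the others. To control this, let
$D_0$ be the subgraph of $D[F]$ obtained by deleting the arcs that belong to
$i$. All of its arcs have length zero. The next lemma is where we use that the
agents share one matroid.

\begin{lemma}\label{lem:components}
Suppose that $D[F]$ has no negative cycle. If $Z\subseteq F\setminus A_i$
contains at most one good from each strongly connected component of $D_0$, then
$w_i(Z)\le w_i(A_i)$.
\end{lemma}

\begin{proof}
Let $p$ be the prices from Lemma~\ref{lem:exchange}(a) for $W=F$. For an arc
$g\to g'$ of $D_0$ belonging to $j$, applying \eqref{eq:prices} to $A_j-g+g'$
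gives $p(g)\le p(g')$. In particular, $p$ is constant on each component. List
the components by nondecreasing price, breaking ties by a topological order, and
list each good of $Z$ first within its component. This orders $F$ by
nondecreasing price, and no arc of $D_0$ leads from a good of $Z$ to an earlier
good.

Let $z\in Z$, and let $j\ne i$ be its owner. If $g$ precedes $z$, there is no
arc $z\to g$, so $g$ is spanned by $A_j-z$. Since $z$ is not spanned by $A_j-z$,
it is not spanned by its predecessors. Hence, the set $G$ selected from $F$ by
the greedy rule (M4) contains $Z$. As $A_i\subseteq F$, the set $G$ is a base
and $p(G)\le p(A_i)$. By \eqref{eq:prices},
\[
  w_i(Z)\le w_i(G)\le w_i(A_i)-p(A_i)+p(G)\le w_i(A_i)\,.
\]
\qed
\end{proof}

\noindent
We can now bound the cost of an improvement. For an allocation $A'$, let
$L(A')=\sum_{j\ne i}w_j(A_j\setminus A'_j)$ be the weight lost by the other
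agents.

\begin{lemma}\label{lem:cheap}
If $D$ has a negative cycle, one can find in polynomial time an anchored
allocation $A'$ such that
\[
  L(A')\le w_i(A_i)\qquad\text{and}\qquad w_i(A'_i)>w_i(A_i)+L(A')\,.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:exchange}(b), it suffices to find a set $W$ such that $D[W]$
has a negative cycle and $\sum_{j\ne i}w_j(W)\le w_i(A_i)$. If $D[F]$ has a
negative cycle, take $W=F$. Assume that it does not.

Consider a negative closed walk in $D$, initially a cycle. Call a step of the
walk a \emph{gain} if its arc belongs to $i$ and ends in $F$. Suppose that two
gains end in goods $g$ and $g'$ of the same strongly connected component of
$D_0$. Cut the walk immediately after these two steps. This gives a walk from
$g$ to $g'$ and a walk from $g'$ to $g$. Close each of them with a path in
$D_0$. These paths have length zero and contain no gains. Thus, both closed
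walks have fewer gains than the original, and at least one is negative. Continue
with that one.

After at most $|M|$ rounds, we have a negative closed walk whose gains end in
distinct components. Let $W$ be its vertex set, and let
$Z\subseteq F\setminus A_i$ be the set of goods in which its gains end. Since
$w_i$ vanishes outside $F$, the length of the walk is at least
$\sum_{j\ne i}w_j(W)-w_i(Z)$. Lemma~\ref{lem:components} now gives
\[
  \sum_{j\ne i}w_j(W)<w_i(Z)\le w_i(A_i)\,.
\]
Finally, the walk contains a negative cycle, which lies in $D[W]$.
\qed
\end{proof}

\noindent
Strongly connected components of exchange graphs also play a role in the
exchange theorem of Akrami et al.~\cite{akrami}, which concerns two bases and a
single unweighted set.

\section{MMS Results under Matroid Constraints}\label{sec:goods}

We first consider integer valuations and a common integer target $\lambda\ge1$.
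Algorithm~\ref{alg:search} either gives every agent a value of at least
$\lambda$, or identifies an agent whose MMS is less than $7\lambda$. It moves
between anchored allocations, increasing the potential
\[
  \Phi(A)=\sum_{j\in R}\min\{2\lambda,\,v_j(A_j)\}\,.
\]
The use of capped welfare as a potential for MMS approximation is due to Ghodsi
et al.~\cite{ghodsi}.

An unsatisfied agent $i$ has two kinds of moves. If she values the bundle of
another agent in $R$ very highly, the two redivide their goods by
cut-and-choose. Otherwise, she ignores the goods that matter to their owners and
looks for an exchange cycle. For this we use the following \emph{capped
weighting}. For $j\notin R$, let $w_j=0$. For $j\in R\setminus\{i\}$, let $w_j$
be the restriction of $v_j$ to $A_j$, scaled down if necessary so that
$w_j(A_j)=\min\{2\lambda,v_j(A_j)\}$. Let $w_i$ be the restriction of $v_i$ to
the resulting set of free goods.

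\begin{algorithm}[t]
\caption{Reach the target $\lambda$ or find an agent with low MMS}
\label{alg:search}
\textbf{Input:} An instance of goods with integer valuations, and an integer
$\lambda\ge1$\\
\textbf{Output:} An allocation or an agent
\begin{algorithmic}[1]
\State find an anchoring with all thresholds equal to $\lambda$, and an anchored
  allocation $A$
\While{some $i\in R$ has $v_i(A_i)<\lambda$}
  \If{$v_i(A_j)\ge4\lambda$ for some $j\in R$}
    \State split $A_i\cup A_j$ into two bases by Theorem~\ref{thm:equitable},
      using $v_i$\label{ln:cut}
    \State give $j$ the base she prefers, and give $i$ the other
  \ElsIf{$D$ has a negative cycle under the capped weighting for $i$}
    \State replace $A$ by the allocation from
      Lemma~\ref{lem:cheap}\label{ln:cycle}
  \Else
    \State \Return agent $i$
  \EndIf
\EndWhile
\State \Return $A$
\end{algorithmic}
\end{algorithm}

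\begin{lemma}\label{lem:progress}
Every move made by Algorithm~\ref{alg:search} increases $\Phi$. Consequently,
the algorithm makes at most $2\lambda n$ moves.
\end{lemma}

\begin{proof}
Let $a=v_i(A_i)<\lambda$. On line~\ref{ln:cut}, every good in $A_i\cup A_j$ is
worth less than $\lambda$ to $i$. Both new bases are therefore worth at least
$(4\lambda+a-\lambda)/2>a+\lambda$ to her. Since also $2\lambda>a+\lambda$, her
term in $\Phi$ increases by more than $\lambda$. Agent $j$ keeps at least half
of her value, so her term decreases by at most $\lambda$.

On line~\ref{ln:cycle}, we have $w_i(A_i)=a$, so the new allocation $A'$ has
$L(A')\le a$. Both $v_i(A'_i)$ and $2\lambda$ then exceed $a+L(A')$, and the
term of $i$ increases by more than $L(A')$. For $j\in R\setminus\{i\}$, the old
term is $w_j(A_j)$ and the new term is at least $w_j(A'_j)$. These terms
decrease by at most $L(A')$ in total.

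The last claim follows because $\Phi$ is an integer between $0$ and
$2\lambda n$.
\qed
\end{proof}

\noindent
When neither move is available, the prices from Lemma~\ref{lem:exchange} bound
the MMS of the unsatisfied agent.

\begin{lemma}\label{lem:stuck}
If Algorithm~\ref{alg:search} returns agent $i$, then $\mu_i<(7-6/n)\lambda$.
\end{lemma}

\begin{proof}
Let $A$ be the final allocation, $a=v_i(A_i)<\lambda$ and $s=|R|$. Let $P$ be
the anchored allocation given for $i$ by Corollary~\ref{cor:anchored}. As $D$
has no negative cycle, there are prices $p$ satisfying \eqref{eq:prices} with
$W=M\setminus H$. We apply this inequality three times.

First, let $j\notin R$ and $B=P_j$. Both $A_j$ and $P_j$ meet $H$ in exactly
$h_j$, and $w_j=0$, so $p(P_j)\ge p(A_j)$. Since $A$ and $P$ both partition $M$,
\[
  \sum_{j\in R}p(P_j)\le\sum_{j\in R}p(A_j)\,.
\]
Second, let $j\in R\setminus\{i\}$ and $B=A_i$. This gives
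$p(A_j)-p(A_i)\le w_j(A_j)\le2\lambda$. Third, for agent $i$ and $B=P_j$ with
$j\in R$, we get $w_i(P_j)\le a+p(P_j)-p(A_i)$. Together,
\[
  \sum_{j\in R}w_i(P_j)\le sa+\sum_{j\in R}\bigl(p(A_j)-p(A_i)\bigr)
  \le sa+2\lambda(s-1)\,.
\]

Outside $H$, the functions $v_i$ and $w_i$ differ only on protected goods. These
lie in the $s-1$ bundles $A_j$ with $j\in R\setminus\{i\}$, each of which is
worth less than $4\lambda$ to $i$. Hence,
\[
  s\mu_i\le\sum_{j\in R}v_i(P_j)\le sa+6\lambda(s-1)\,,
\]
and $\mu_i<\lambda+6\lambda(1-1/s)\le(7-6/n)\lambda$.
\qed
\end{proof}

\noindent
It remains to deal with the shares being unknown. As in~\cite{barman,ghodsi}, we
keep upper estimates and lower them whenever the search fails.

\begin{theorem}\label{thm:goods}
For every instance of goods with additive valuations under a matroid constraint,
a $1/7$-approximate MMS allocation exists and can be found in polynomial time.
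\end{theorem}

\begin{proof}
Let $b_i$ be the value of the $n$th most valuable good for agent $i$. By
Lemma~\ref{lem:spread}, her $n$ best goods can be placed in distinct bundles. In
any allocation, some bundle avoids her $n-1$ best goods. Thus,
$b_i\le\mu_i\le rb_i$. If $b_i=0$, any bundle satisfies $i$, and we replace her
valuation by one that values every good at $1$. So assume that $b_i>0$ for all
$i$.

Let $\lambda=nr$. We maintain estimates $\tau_i\ge\mu_i$, starting from
$\tau_i=rb_i$. In each round, we run Algorithm~\ref{alg:search} on the additive
valuations given by
\[
  v'_i(g)=\lfloor 7\lambda\,v_i(g)/\tau_i\rfloor\,.
\]
If it returns an allocation $A$, then $v'_i(A_i)\ge\lambda$ for every agent,
matched or not. Hence, $v_i(A_i)\ge\tau_i/7\ge\mu_i/7$, and we are done.

Suppose that it returns agent $i$. Rounding down costs each bundle at most
$r=\lambda/n$, so Lemma~\ref{lem:stuck} gives
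\[
  \frac{7\lambda\mu_i}{\tau_i}-\frac{\lambda}{n}<\Bigl(7-\frac6n\Bigr)\lambda\,,
  \qquad\text{that is,}\qquad
  \mu_i<\Bigl(1-\frac{5}{7n}\Bigr)\tau_i\,.
\]
We may therefore multiply $\tau_i$ by $1-5/(7n)$ and start a new round. As
$\tau_i$ never falls below $b_i$, this happens $O(n\log r)$ times per agent. By
Lemma~\ref{lem:progress}, each round consists of at most $2n^2r$ moves, and each
move takes polynomial time.
\qed
\end{proof}

\section{Private Minor Goods}\label{sec:private}

Call a good $g$ \emph{minor} for agent $i$ if $0<v_i(g)<\mu_i/2$. In this
section, we consider instances where no good is minor for two agents. The agents
may still compete for high-valued goods, and they still interfere with each
other because the allocation must be completed. We show that this costs at most
half of the MMS. Section~\ref{sec:graphic} shows that this is tight.

A \emph{fractional anchored allocation} consists of vectors $x_1,\dots,x_n$ in
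the base polytope
\[
  \{z\in\mathbb R^M_{\ge0} : z(M)=r,\ z(X)\le\rk(X)\text{ for all }
  X\subseteq M\}\,,
\]
such that $\sum_j x_j(g)=1$ for all $g\in M$ and $x_j(h_j)=1$ for all
$j\notin R$. We write $v_j(x_j)=\sum_g v_j(g)x_j(g)$.

\begin{lemma}\label{lem:rounding}
Suppose that the agents outside $R$ value nothing, that no agent values a good
in $H$, and that every good has positive value for at most one agent. Then for
every fractional anchored allocation $x$, there is an anchored allocation $A$
with $v_i(A_i)\ge v_i(x_i)/2$ for all $i\in R$.
\end{lemma}

\begin{proof-sketch}
We make $x$ Pareto optimal and round it within its face of the polytope. The
coordinates that carry no value connect the goods into \emph{zones}, which split
as the rounding proceeds. By flow integrality, we can round so that each agent
loses, in total, at most one good per final zone. Distinct final zones never
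share a strongly connected component of $D_0$. By Lemma~\ref{lem:components},
the loss is then no greater than the value the agent receives.
\qed
\end{proof-sketch}

\begin{theorem}\label{thm:private}
For every instance of goods with additive valuations under a matroid constraint,
in which no good is minor for two agents, a $1/2$-approximate MMS allocation
exists.
\end{theorem}

\begin{proof}
Take an anchoring for the thresholds $\mu_i/2$. Every anchored allocation
satisfies the matched agents, so assume that $s=|R|\ge1$. For each $i\in R$, let
$P^i$ be the allocation from Corollary~\ref{cor:anchored}. With $\mathbf 1_B$
denoting the indicator vector of $B$, define
\[
  x_i=\frac1s\sum_{j\in R}\mathbf 1_{P^i_j}\quad(i\in R)\,,\qquad
  x_j=\frac1s\sum_{i\in R}\mathbf 1_{P^i_j}\quad(j\notin R)\,.
\]
Each bundle of each $P^i$ is used once, with coefficient $1/s$. Thus, $x$ is a
fractional anchored allocation, and $v_i(x_i)\ge\mu_i$ for $i\in R$.

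Keeping the matching fixed, set the valuations of the matched agents to zero, as
well as all values of goods in $H$. This does not change $v_i(x_i)$ for
$i\in R$. Every good that an agent still values was minor for her, so
Lemma~\ref{lem:rounding} applies.
\qed
\end{proof}

\section{Graphic Matroid Constraints}\label{sec:graphic}

In a \emph{graphic matroid}, the items are the edges of a multigraph, and a
bundle is independent if it contains no cycle. We construct a graph in which
there is only a limited amount of flexibility in how the edges can be divided.
An agent who makes her own MMS partition can spread its benefits over many
bundles. In an actual allocation, only a few agents can benefit at all.

Let $c$ and $k$ be positive integers with $2c\le n$. We describe the graph
$G(n,c,k)$ together with a reference orientation. Start with the directed paths
\begin{gather*}
  z_0\to z_1\to\dots\to z_n\,,\\
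  z_i\to a_{i1}\to b_{i1}\to a_{i2}\to b_{i2}\to\dots\to a_{ik}\to b_{ik}\to z_0
  \qquad(i\in N)\,,
\end{gather*}
and replace every arc by $c$ parallel copies. We call the path in the second
line the \emph{route} of agent $i$. Add a vertex $o$ and a root $\rho$. Finally,
from every vertex other than $\rho$, add parallel arcs to $\rho$ until its
out-degree is exactly $n$. This is possible, as no out-degree exceeded $2c$.

There are $n$ edges per non-root vertex, so every bundle in an allocation is a
spanning tree. In particular, each bundle contains exactly one of the $n$ edges
at $o$, and these can be permuted freely among the bundles. Let $E_{il}$ be the
set of the $n$ edges leaving $a_{il}$. Call agent $i$ \emph{blocked} in an
allocation if every bundle contains exactly one edge of $E_{il}$, for every $l$.

\begin{lemma}\label{lem:graph}
The graphic matroid of $G(n,c,k)$ has the following properties.
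\begin{enumerate}
\item[(a)] In every allocation, all but at most $c$ agents are blocked.
\item[(b)] Let $i\in N$. For each $l\in\{1,\dots,k\}$, let $X_l$ and $Y_l$ be
  disjoint subsets of $N$, both of size $c$. Then there is an allocation $P$ in
  which $|P_j\cap E_{il}|$ is $2$ for $j\in X_l$, $0$ for $j\in Y_l$, and $1$
  otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), orient each of the $n$ trees towards $\rho$. Every vertex then has the
same out-degree as in the reference orientation. The edges on which the two
orientations disagree therefore decompose into edge-disjoint directed cycles of
the reference orientation. Each such cycle uses one of the $c$ arcs $z_0\to z_1$
and exactly one route. Thus, at most $c$ routes contain a reversed edge. For any
other route $i$, the set $E_{il}$ still consists of the edges leaving $a_{il}$,
and there is one of these in each tree.

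For (b), reverse all $c$ copies of each arc on the cycle formed by
$z_0\to\dots\to z_i$ and the route of $i$. No out-degree changes. At every
non-root vertex, give one outgoing arc to each bundle. Do this so that the
reversed arcs leaving $b_{il}$ go to the bundles in $X_l$, and those leaving
$a_{il}$ go to the bundles in $Y_l$. The bundles outside $Y_l$ then receive the
edges from $a_{il}$ to $\rho$, so the intersections with $E_{il}$ have the
stated sizes.

Every directed cycle in the new orientation passes through $z_0$, and must
continue along the entire reversed route of $i$. It therefore uses both an arc
$b_{i1}\to a_{i1}$ and an arc $a_{i1}\to z_i$. As $X_1\cap Y_1=\emptyset$, no
bundle contains such a cycle. Following the arcs of a bundle from any vertex
thus leads to $\rho$, so each bundle is a spanning tree.
\qed
\end{proof}

\begin{theorem}\label{thm:goods-no}
Let $n\ge3$ and $s=\lceil n/2\rceil$. There is an instance of goods with $n$
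agents and a graphic matroid that has no $\alpha$-approximate MMS allocation for
any $\alpha>s/(2s-1)$. The instance has three item values, and no good is minor
for two agents.
\end{theorem}

\begin{proof}
Use $G(n,s-1,s)$. Let $n-s$ of the edges at $o$ be \emph{prizes}, worth $2s-1$
to every agent. Agent $i$ values each edge of $E_{i1},\dots,E_{is}$ at $1$, and
all remaining edges at $0$.

Apply Lemma~\ref{lem:graph}(b) with $X_l=\{1,\dots,s\}\setminus\{l\}$ and
$Y_l=\{s+1,\dots,2s-1\}$, and place the prizes in the last $n-s$ bundles. Each
of the first $s$ bundles is worth $2s-1$ to $i$, so $\mu_i\ge2s-1$. On the other
hand, in every allocation, $s$ agents receive no prize. By
Lemma~\ref{lem:graph}(a), one of them is blocked, and her bundle is worth
exactly $s$ to her.

A forest contains at most two edges of each $E_{il}$, so a bundle without a
prize is worth at most $2s$. Hence, $\mu_i\le2s$, and the prizes are not minor.
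Every other good is valued by at most one agent.
\qed
\end{proof}

\noindent
The loss in this instance comes entirely from having to allocate every good. If
goods could be discarded, each agent $i$ could take two non-parallel edges from
each $E_{il}$ and receive $2s\ge\mu_i$. The theorem also separates graphic
matroids from cardinality constraints, for which the factor
$\sqrt n/(2\sqrt n-1)$ is always achievable~\cite{hh}. For $n\ge5$, this exceeds
$s/(2s-1)$.

\section{Fair Allocation of Chores}\label{sec:chores}

For chores, we work with nonnegative additive costs $c_i=-v_i$. The share of
agent $i$ is then $\mu_i=\min_P\max_j c_i(P_j)$, and $A$ is an
$\alpha$-approximate MMS allocation if $c_i(A_i)\le\alpha\mu_i$ for all $i$.

No chore costs an agent more than her share, so anchors are not needed. It is
enough to combine Theorem~\ref{thm:equitable} with the lone-divider technique,
as Akrami et al.~\cite{akrami} did with unweighted equitability for two-valued
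goods. We use the following result of Aigner-Horev and
Segal-Halevi~\cite{aigner}. Consider a bipartite graph between equally many
agents and bundles, in which some agent is adjacent to all the bundles. Then one
can find, in polynomial time, a nonempty \emph{envy-free matching}, that is, a
matching in which no unmatched agent is adjacent to a matched bundle.

\begin{theorem}\label{thm:chores}
For every instance of chores with additive costs under a matroid constraint, a
$(2-1/n)$-approximate MMS allocation exists and can be found in polynomial time.
\end{theorem}

\begin{proof}
Say that agent $i$ accepts a bundle if it costs her at most
\[
  t_i=\frac{c_i(M)}{n}+\Bigl(1-\frac1n\Bigr)\max_{g\in M}c_i(g)
  \le\Bigl(2-\frac1n\Bigr)\mu_i\,.
\]
We maintain that when $k$ agents remain, the remaining chores are a union of $k$
disjoint bases, and cost each remaining agent $i$ at most $k\,c_i(M)/n$. This
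holds initially.

Let any remaining agent divide the remaining chores using
Theorem~\ref{thm:equitable} and her own costs. She accepts all $k$ bases.
Allocate bases according to a nonempty envy-free matching in the acceptance
graph. Each allocated base costs each unmatched agent $i$ more than
$t_i\ge c_i(M)/n$, so the invariant is preserved. After at most $n$ rounds,
every agent has a base that she accepts.
\qed
\end{proof}

\noindent
The graph from Section~\ref{sec:graphic} shows that the constant $2$ is optimal.

\begin{theorem}\label{thm:chores-no}
Let $n\ge4$ and $t=\lfloor\sqrt n\rfloor$. There is an instance of chores with
$n$ agents, a graphic matroid and three item costs that has no
$\alpha$-approximate MMS allocation for any $\alpha<2t/(t+1)$.
\end{theorem}

\begin{proof}
Use $G(n,t-1,t)$. Let $t$ of the edges at $o$ be \emph{heavy}, costing every
agent $t$. For agent $i$, each edge of $E_{i1},\dots,E_{it}$ costs $1$, and all
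remaining edges cost $0$.

Apply Lemma~\ref{lem:graph}(b) with $Y_l=\{1,\dots,t\}\setminus\{l\}$ and with
pairwise disjoint sets $X_1,\dots,X_t\subseteq\{t+1,\dots,n\}$. These exist, as
$t(t-1)\le n-t$. Place the heavy chores in the first $t$ bundles. Every bundle
then costs $i$ at most $t+1$, so $\mu_i\le t+1$. In every allocation, $t$ agents
receive a heavy chore. By Lemma~\ref{lem:graph}(a), one of them is blocked, and
her bundle costs her $2t$.
\qed
\end{proof}

\section{Discussion}

With additive valuations, a constant-factor MMS approximation survives any
matroid constraint, even when all the items must be allocated. Unlike in the
unconstrained setting, the loss does not vanish as the number of agents grows.
For chores, the optimal constant is $2$.

For goods, we leave open whether $1/2$ is always achievable. Our two positive
results suggest where the difficulty lies. In Lemma~\ref{lem:stuck}, the
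constant $7$ consists of $1$ for the agent's own bundle, $2$ for the cost of
exchange cycles, and $4$ for the goods she wants that are protected by others.
Theorem~\ref{thm:private} shows that without shared minor goods, rounding for
all the agents at once gives the optimal constant. A proof of $1/2$ in general
would have to handle both kinds of competition without paying for them
separately. Our counterexamples do not apply to cardinality constraints, where
better constants may well be achievable.

\newpage
\appendix
\begin{center}
  \huge\textbf{Appendix}
\end{center}

\section{Omitted Proof from Section~\ref{sec:cycles}}

\begin{proof}[of Lemma~\ref{lem:exchange}]
For (a), let $-p(g)$ be the least length of a path in $D[W]$ ending in $g$,
where the path without arcs is allowed. Let $p=0$ outside $W$. For every arc
$g\to g'$ of $D[W]$ belonging to $j$, we then have
\[
  w_j(g')-p(g')\le w_j(g)-p(g)\,.
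\]
Summing over the bijection from $A_j\setminus B$ to $B\setminus A_j$ given by
(M2) yields \eqref{eq:prices}.

For (b), choose a negative closed walk $C$ in $D[W]$ with the fewest arcs and,
subject to this, the least length. It is a cycle, and it can be found by dynamic
programming over the number of arcs. For each arc $g\to g'$ of $C$, let the
owner of $g$ give up $g$ and receive $g'$. The result $A'$ is a partition of $M$
in which only goods of $W$ have moved. The total weight has increased, as $C$ is
negative. It remains to show that each $A'_j$ is a base.

The arcs of $C$ belonging to $j$ form a bijection from $A_j\setminus A'_j$ to
$A'_j\setminus A_j$. By (M3), it suffices to show that no other bijection
between these sets consists of arcs of $D$. Suppose that one does, and let $C'$
be the arc set obtained by substituting it into $C$. Then $C'$ has the same
length as $C$, and has one arc entering and one arc leaving each vertex of $C$.
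It also contains a chord of $C$. This chord and part of $C$ form a cycle with
fewer arcs than $C$. Extend this cycle to a decomposition of the Eulerian
multigraph $C+C'$ into cycles.

The decomposition has $2|C|$ arcs in total, so at most one of its cycles has
$|C|$ arcs. The others have fewer arcs, and so they have nonnegative length. The
total length is twice that of $C$. Hence, there is a cycle with $|C|$ arcs whose
length is strictly less than that of $C$, contradicting the choice of $C$.
\qed
\end{proof}

\section{Omitted Proof from Section~\ref{sec:private}}

\begin{proof}[of Lemma~\ref{lem:rounding}]
Let $Q$ be the polytope of fractional anchored allocations. It is a face of the
common base polytope of two matroids on $N\times M$: the direct sum of $n$
copies of the given matroid, and the partition matroid that allows one copy of
each good. By Edmonds' matroid intersection theorem~\cite[Ch.~41]{schrijver},
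the vertices of $Q$ are the anchored allocations.

Call a coordinate $(j,g)$ \emph{valued} if $v_j(g)>0$, and \emph{idle}
otherwise. Let $Y$ be the projection of $Q$ onto the valued coordinates. Start
with a Pareto optimal point $y\in Y$ that gives each agent at least her value in
the given fractional allocation. We will move $y$ to an integral point, always
staying in the minimal face of $Y$ that contains the current point. Every point
of this face is Pareto optimal, since it appears with a positive coefficient in
some convex combination of points of $Y$ that equals $y$.

\medskip\noindent\textbf{Zones}\smallskip

\noindent
Let $Q_y$ be the preimage in $Q$ of the minimal face containing $y$. From here
on, let $x$ denote a point in the relative interior of $Q_y$ that projects to
$y$. Any defining inequality of $Q$ that is tight at $x$ is tight on all of
$Q_y$.

For each agent $j$, the \emph{tight sets} $X$, those with $x_j(X)=\rk(X)$, are
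closed under union and intersection. Fix a maximal chain of tight sets from
$\emptyset$ to $M$, and call the differences of consecutive sets the
\emph{cells} of $j$. Every tight set $X$ is a union of cells. Indeed, if $X$
split the cell between consecutive sets $X'\subset X''$, then
$X'\cup(X\cap X'')$ could be added to the chain.

Form a bipartite graph whose nodes are the goods and the cells of all the
agents. For each coordinate with $0<x_j(g)<1$, add an edge between $g$ and the
cell of $j$ that contains $g$. At every node, the sum of $x$ over the incident
edges is an integer. An \emph{idle component} is a connected component of the
subgraph with all the nodes and only the idle edges. The goods of an idle
component form a \emph{zone}.

When $y$ moves to a smaller face, tight sets stay tight and integral coordinates
stay integral. We choose the new chains as extensions of the old ones. Cells can
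then only split and edges can only disappear, so zones can only split.

\medskip\noindent\textbf{The invariant}\smallskip

\noindent
For an agent $i$, a number $\theta>0$ and a zone $K$, let
$K_{i\theta}=\{g\in K:v_i(g)\ge\theta\}$. Define
\[
  f_i(T)=\min\{|T|,\ \lfloor y_i(T)\rfloor+1\}\,,\qquad
  \Psi_{i\theta}=\sum_{\text{zones }K}f_i(K_{i\theta})\,.
\]
Since $f_i(T)\ge y_i(T)$, we initially have
\begin{equation}\label{eq:start}
  \int_0^\infty\Psi_{i\theta}\,d\theta\ge v_i(y_i)\,.
\end{equation}
For disjoint sets, $f_i(T\cup T')\le f_i(T)+f_i(T')$. This is clear if
$f_i(T)=|T|$ and $f_i(T')=|T'|$. Otherwise, $f_i(T)+f_i(T')$ is an integer
strictly greater than $y_i(T\cup T')$, which also suffices. Thus, splitting
zones never decreases $\Psi_{i\theta}$.

\medskip\noindent\textbf{A rounding step}\smallskip

\noindent
Suppose that $y$ is not integral. Contract the idle components, and direct each
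valued edge from its good to its cell. View the fractional coordinates of $y$ as
a flow on these arcs. The net outflow of each component is an integer, as it is
the sum of $x$ at its goods minus the sum of $x$ at its cells.

For each component and each agent, sort the agent's arcs out of that component
by decreasing value. Route them through a path of new nodes, so that every
prefix sum of their flows appears as the flow on a single arc. This device is
standard in the rounding of assignments~\cite{bckm,st}. By flow integrality, the
flow on every arc can be rounded up or down without changing any net outflow.
Keeping the integral coordinates of $y$, we get a $0/1$ vector $y^*$ with
\begin{equation}\label{eq:floor}
  y^*_i(K_{i\theta})\ge\lfloor y_i(K_{i\theta})\rfloor
  \qquad\text{for all $i$, $\theta$ and $K$.}
\end{equation}

As the net outflows are unchanged, $y^*-y$ can be extended to the idle edges,
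using a spanning tree of each idle component, so that the resulting vector $d$
sums to zero at every node. Let $d$ be zero on all other coordinates. Every
tight set is a union of cells, so $x\pm\varepsilon d\in Q$ for small
$\varepsilon>0$. Hence, $y^*$ lies in the affine hull of the minimal face
containing $y$.

Move $y$ along the segment to $y^*$, as far as possible within this face. It
either reaches the boundary or reaches $y^*$, which is then a vertex of $Y$. In
both cases, the minimal face becomes smaller. By \eqref{eq:floor}, no term
$f_i(K_{i\theta})$ for the old zones decreases, and so no $\Psi_{i\theta}$
decreases. After finitely many steps, $y$ is integral.

\medskip\noindent\textbf{The final allocation}\smallskip

\noindent
Now $Q_y$ is the face of $Q$ consisting of all points that project to $y$. Let
$A$ be one of its vertices, and fix $i\in R$. Let $w_i=v_i$, and for $j\ne i$,
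let $w_j$ be the restriction of $v_j$ to $A_j$. This is a weighting in the sense
of Section~\ref{sec:cycles}, because every good that $i$ values is free. There
is no negative cycle in $D[F]$, as Lemma~\ref{lem:exchange}(b) would then
improve $i$ without harming anyone.

We claim that every cycle $C$ of $D_0$ lies within a single zone. Starting from
$A$, for each arc $g\to g'$ of $C$, let the owner $j$ of $g$ trade a small
amount $\varepsilon$ of $g$ for the same amount of $g'$. The resulting point
$x'$ is in $Q$, as each $x'_j$ is a convex combination of $A_j$ and the
corresponding bases $A_j-g+g'$. No valued coordinate has decreased, so by Pareto
optimality, none has increased. Thus, $x'\in Q_y$, and the coordinates $(j,g)$
and $(j,g')$ are idle. They are not constant on $Q_y$, so they are fractional in
$x$. Moreover, every set that is tight for $x_j$ is tight for $x'_j$, and hence
for both $A_j$ and $A_j-g+g'$. It therefore contains both or neither of $g$ and
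$g'$. So $g$ and $g'$ are joined by idle edges to the same cell, which proves
the claim.

From each zone that contains a good outside $A_i$ with positive value for $i$,
pick the most valuable such good, and let $Z$ be the set of picked goods. By the
claim, $Z$ contains at most one good from each strongly connected component of
$D_0$. Lemma~\ref{lem:components} gives $v_i(Z)\le v_i(A_i)$.

Since $y$ is integral, $f_i(T)$ equals $|A_i\cap T|$ if $T\subseteq A_i$, and
$|A_i\cap T|+1$ otherwise. Therefore, at the end,
\[
  \int_0^\infty\Psi_{i\theta}\,d\theta=v_i(A_i)+v_i(Z)\le2v_i(A_i)\,.
\]
The integral has never decreased, so the lemma follows from \eqref{eq:start}.
\qed
\end{proof}

\end{document}
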